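\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE\bf A Short Proof of the Robust Riccati Recursion for\\
Markov Jump Linear Systems with Cluster Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the Riccati theorem of Persiani, Padmanabhan, Ornik and Terra for Markov jump linear systems with cluster observations. The theorem concerns a penalized one-step min-max problem with positive definite weights, a given nonnegative quadratic cost-to-go, and separately bounded perturbations of the dynamics and of each transition probability. With the Lagrange multiplier fixed, as in the original proof, the optimal cost and gain follow by completing three squares. We also prove directly that the exact one-step min-max cost is the infimum of the Riccati costs over the multiplier, and that the gap between the two costs bounds the error in the control. A scalar example shows that this infimum cannot be omitted. The same squares give convergence of the recursion from zero and, under the original matrix inequalities, mean-square stability.
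\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov jump linear system switches among finitely many linear models according to a Markov chain. If the controller sees the active mode, quadratic regulation leads to coupled Riccati equations \cite{costa}. If it sees only a cluster containing the mode, one gain has to serve several models. Such gains were designed through linear matrix inequalities in \cite{doval}.

Persiani, Padmanabhan, Ornik and Terra \cite{source} treat the hidden mode as a bounded perturbation of both the dynamics and the transition probabilities between clusters. Their main result \cite[Theorem IV.1]{source} derives a Riccati recursion and a cluster-dependent gain from a penalized one-step min-max problem. The formulas contain a parameter $\beta>1$, which fixes a Lagrange multiplier.

\textbf{Example:} Let a single cluster contain the two scalar modes $x_{t+1}=(1\pm a)x_t+u_t$, where $a\geq0$. To the controller, the next state is $x_t+u_t+w$ with an unknown $w$ satisfying $|w|\leq a|x_t|$. The multiplier replaces this bound by a price on $w^2-a^2x_t^2$. Once the price is fixed, every optimization in the problem is an unconstrained quadratic one.

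The proof in \cite{source}, which is the only earlier one we know, follows the method of \cite{cerri,bueno}; see \cite{nosrati} for a recent use of that method in predictive control. It factors the transition uncertainty through matrix square roots, stacks all unknowns into one vector, and invokes the robust least-squares theorem of \cite{sayed2001,sayed2002}. It then recovers the Riccati formula from the inverse of a $3\times3$ block matrix by a Schur complement, a block inversion and a limit in a penalty parameter.

We instead eliminate the unknowns one at a time: first the perturbation, then the next state, then the control. Each elimination completes one square, and the three matrices so produced are the matrices $W$, $\Omega$ and $P$ of the theorem. No factorization, block matrix or least-squares theorem is needed. The first square also relates the fixed-multiplier problem to the exact one-step min-max problem, and we prove this relation in full. The convergence and stability results of \cite{source} then take a few lines each, under their original hypotheses.

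The ingredients are classical, and our contribution is the shorter route. Completion of squares is standard in linear-quadratic games \cite{basar}, and the stability estimate is of guaranteed-cost type \cite{petersen}. The reduction of robust least squares to a minimization over one multiplier is that of \cite{sayed2001,sayed2002}. We obtain it with the eigenvector correction used for trust-region problems by Mor\'e and Sorensen \cite{more}. Riccati recursions with optimized, state-dependent multipliers appear, for additive disturbances, in \cite{mannini}. The convergence proof is the usual monotonicity argument of dynamic programming \cite{bertsekas}.

Section~\ref{sec:problem} recalls the problem and Section~\ref{sec:lemmas} states two elementary lemmas. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:stab} treats convergence and stability, and Section~\ref{sec:example} solves the example. The proofs are in the appendices.

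\textbf{Notation and Properties}: We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\succeq$, $\succ$ for the semidefinite and definite orders. For any symmetric $X$, possibly indefinite, $\norm{p}_X^2=p^TXp$. We use two facts.

(F1) As $\Delta$ ranges over the matrices of a given size with $\norm{\Delta}\leq1$, the vector $w=\Delta p$ fills the ball $\norm{w}\leq\norm{p}$. For $p\neq0$, take $\Delta=wp^T/\norm{p}^2$.

(F2) A sequence of symmetric matrices converges if it is non-decreasing and bounded above in the order $\succeq$. Indeed, its quadratic forms converge pointwise.

\section{Problem Statement}\label{sec:problem}

\subsection{System Dynamics and Clustering}
We use the model of \cite{source}. The system
$x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t$
has state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$ and mode $\theta_t\in\{1,\dots,s\}$. The controller observes $x_t$ and the index $l=\hat\theta_t$ of a cluster containing $\theta_t$. This index lies in a finite set $\hat\Theta$. Stacking the matrices $A_i$ vertically into $F$, and the $B_i$ into $G$, gives
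\begin{equation}\label{eq:dyn}
z_{t+1}=Fx_t+Gu_t,\qquad x_{t+1}=C_l^\delta z_{t+1},
\end{equation}
where $C_l^\delta$ selects the block of the active mode. This matrix, and the probability $q_{ld}^\delta$ of moving from cluster $l$ to cluster $d$, are modeled by
\begin{equation}\label{eq:unc}
\begin{aligned}
C_l^\delta&=\bar C_l+M_l\Delta_lE_l, & \norm{\Delta_l}&\leq1,\\
q_{ld}^\delta&=\bar q_{ld}+\alpha_{ld}\Delta_{ld}, & |\Delta_{ld}|&\leq1.
\end{aligned}
\end{equation}
The nominal probabilities $\bar q_{ld}\geq0$, the bounds $\alpha_{ld}\geq0$ and the matrices $\bar C_l$, $E_l$ and $M_l\neq0$ are known. The last two are called $E_{C_l}$ and $M_{C_l}$ in \cite{source}.

\subsection{Control Objective}
Throughout, $Q_l,R_l,S_l\succ0$ and $\mu_2>0$. The index $k$ counts steps of the recursion. Fix a cluster $l$, a state $x$ and cost-to-go matrices $P_{d,k}\succeq0$, $d\in\hat\Theta$. Write $y$ for the next state and $\xi=(u,z,y)$. The one-step problem \cite[Eq.~(23)]{source} is
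\begin{equation}\label{eq:minmax}
\begin{split}
\min_{\xi}\max_{\Delta_l,\Delta_{ld}}\Big\{&\norm{x}_{Q_l}^2+\norm{u}_{R_l}^2+\norm{z}_{S_l}^2\\
&+\sum_d q_{ld}^\delta\norm{y}_{P_{d,k}}^2+\mu_2\norm{C_l^\delta z-y}^2\\
&+\mu_1\norm{z-Fx-Gu}^2\Big\}.
\end{split}
\end{equation}
As in \cite{source}, the perturbations range independently over \eqref{eq:unc}, so the maximizing $q_{ld}^\delta$ need not sum to one. We allow $0<\mu_1\leq\infty$. The value $\mu_1=\infty$ means that $z=Fx+Gu$ is imposed and the last term is dropped.

For the closed loop, the perturbations may vary with time and be random. We call them \emph{admissible} if they satisfy \eqref{eq:unc} and are adapted, together with $(x_t,\hat\theta_t)$, to a filtration $\{\mathcal F_t\}$ such that $\Pr(\hat\theta_{t+1}=d\mid\mathcal F_t)=q^\delta_{\hat\theta_td}$. In particular, they may depend on the hidden mode.

\begin{definition}
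The closed loop is \emph{mean-square stable} if $\mathbb{E}\{\norm{x_t}^2\}\to0$ for every initial state and cluster and all admissible perturbations.
\end{definition}

\section{Auxiliary Lemmas}\label{sec:lemmas}

The first lemma is the usual completion of squares. The second applies it to the perturbation. Both are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:square}
Let $X$ and $Y$ be symmetric, and let $D=Y+B^TXB$ be invertible. Put $\tilde X=X-XBD^{-1}B^TX$. For all vectors $p$ and $v$,
\begin{equation*}
\norm{p+Bv}_X^2+\norm{v}_Y^2=\norm{p}_{\tilde X}^2+\norm{v+D^{-1}B^TXp}_D^2 .
\end{equation*}
Thus $\norm{p}_{\tilde X}^2$ is the minimum over $v$ if $D\succ0$, and the maximum if $D\prec0$.
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $\mu>0$, $M\neq0$ and $\lambda_0=\mu\norm{M^TM}$. For $\lambda>\lambda_0$, put $W_\lambda=(\mu^{-1}I-\lambda^{-1}MM^T)^{-1}\succ0$. For every vector $r$ and every $\rho\geq0$,
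\begin{gather}
\max_w\big\{\mu\norm{r+Mw}^2-\lambda\norm{w}^2\big\}=\norm{r}_{W_\lambda}^2,\label{eq:soft}\\
\max_{\norm{w}\leq\rho}\mu\norm{r+Mw}^2=\inf_{\lambda>\lambda_0}\big\{\norm{r}_{W_\lambda}^2+\lambda\rho^2\big\}.\label{eq:hard}
\end{gather}
\end{lemma}

\section{Robust Recursive Regulation}\label{sec:main}

Since $\alpha_{ld}P_{d,k}\succeq0$, the choice $\Delta_{ld}=1$ is maximizing in \eqref{eq:minmax}. Define
\begin{align*}
\Psi_{l,k}&=\sum_d(\bar q_{ld}+\alpha_{ld})P_{d,k}\succeq0,\\
J_0(\xi)&=\norm{x}_{Q_l}^2+\norm{u}_{R_l}^2+\norm{z}_{S_l}^2+\norm{y}_{\Psi_{l,k}}^2\\
&\qquad+\mu_1\norm{z-Fx-Gu}^2,
\end{align*}
and let $r=\bar C_lz-y$. By (F1), problem \eqref{eq:minmax} is the minimization of
\begin{equation}\label{eq:Phi}
\Phi(\xi)=J_0(\xi)+\max_{\norm{w}\leq\norm{E_lz}}\mu_2\norm{r+M_lw}^2 .
\end{equation}
The \emph{problem with fixed multiplier $\lambda$} is the minimization of the Lagrangian version
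\begin{equation}\label{eq:Philambda}
\begin{split}
\Phi_\lambda(\xi)={}&J_0(\xi)+\lambda\norm{E_lz}^2\\
&+\max_w\big\{\mu_2\norm{r+M_lw}^2-\lambda\norm{w}^2\big\}.
\end{split}
\end{equation}
The following theorem solves both problems. It is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:main}
Let $Q_l,R_l,S_l\succ0$, $P_{d,k}\succeq0$, $\mu_2>0$ and $\beta>1$. Define
\begin{equation}\label{eq:aux}
\begin{aligned}
\lambda_l&=\beta\mu_2\norm{M_l^TM_l},\\
W_l&=(\mu_2^{-1}I-\lambda_l^{-1}M_lM_l^T)^{-1},\\
\tilde W_{l,k}&=W_l-W_l(\Psi_{l,k}+W_l)^{-1}W_l,\\
\Omega_{l,k}&=S_l+\lambda_lE_l^TE_l+\bar C_l^T\tilde W_{l,k}\bar C_l,
\end{aligned}
\end{equation}
and, writing $\Omega=\Omega_{l,k}$,
\begin{equation}\label{eq:riccati}
\begin{aligned}
P_{l,k+1}&=Q_l+F^T\Omega F\\
&\quad-F^T\Omega G(R_l+G^T\Omega G)^{-1}G^T\Omega F,\\
K_{l,k}&=-(R_l+G^T\Omega G)^{-1}G^T\Omega F .
\end{aligned}
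\end{equation}

(i) For $\mu_1=\infty$, the problem with fixed multiplier $\lambda_l$ has optimal cost $x^TP_{l,k+1}x$ and unique optimal control $K_{l,k}x$.

(ii) For $\mu_1=\infty$, problem \eqref{eq:minmax} has optimal cost
\begin{equation}\label{eq:value}
J^\star=\inf_{\beta>1}x^TP_{l,k+1}x,
\end{equation}
where the matrices $P_{d,k}$ are held fixed. It has a unique optimal control $u^\star$, and for every $\beta>1$,
\begin{equation}\label{eq:error}
\norm{K_{l,k}x-u^\star}_{R_l}^2\leq x^TP_{l,k+1}x-J^\star .
\end{equation}
Hence $K_{l,k}x=u^\star$ if $\beta$ attains the infimum, and $K_{l,k}x\to u^\star$ along every minimizing sequence of values of $\beta$.

(iii) For finite $\mu_1$, the conclusions of (i) and (ii) hold with $\Omega$ replaced in \eqref{eq:riccati} by $\Omega^{\mu_1}=\Omega-\Omega(\mu_1I+\Omega)^{-1}\Omega$. For each $\beta$, the resulting matrices tend to those in \eqref{eq:riccati} as $\mu_1\to\infty$.
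\end{theorem}

\begin{remark}\label{rem:reading}
Parts (i) and (iii) give \cite[Theorem IV.1]{source} in the sense in which it is proved there. That proof substitutes $\lambda_l$ for the optimal multiplier, following \cite[Remark III.2]{source}, and lets $\mu_1\to\infty$. The quadratic function it minimizes is $\Phi_{\lambda_l}$, in the form \eqref{eq:reduced} below. Part (ii) supplies what that proof takes from the robust least-squares theorem, and allows a singular $\Psi_{l,k}$ and an unattained infimum.

The statement in \cite{source} could also be read as saying that every $\beta>1$ solves \eqref{eq:minmax} exactly. That reading is false, as Section~\ref{sec:example} shows. By (ii), the cost and control are both exact if and only if $\beta$ attains the infimum in \eqref{eq:value}. Finally, the cost is written $x_k^TP_{l,k}x_k$ in \cite{source}; in the indexing of the recursion, its matrix is the updated one, $P_{l,k+1}$.
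\end{remark}

\section{Convergence and Stability}\label{sec:stab}

We now fix any multipliers $\lambda_l>\mu_2\norm{M_l^TM_l}$, so $\beta$ may depend on $l$, and iterate \eqref{eq:riccati}. The two results below are \cite[Proposition V.1 and Theorem V.3]{source}. They are proved in Appendix~\ref{app:C}.

\subsection{Convergence}
\begin{proposition}\label{prop:conv}
If $P_{l,0}=0$ for all $l$, then each sequence $\{P_{l,k}\}_{k\geq0}$ is non-decreasing and bounded above, and it converges to a matrix $P_l\succeq Q_l$.
\end{proposition}

By continuity, $\Psi_{l,k}$, $\tilde W_{l,k}$, $\Omega_{l,k}$ and $K_{l,k}$ have limits $\Psi_l$, $\tilde W_l$, $\Omega_l$ and $K_l$. Together with $P_l$, these satisfy \eqref{eq:aux} and \eqref{eq:riccati}.

\subsection{Stability}
\begin{theorem}\label{thm:stab}
Suppose that for every $l$ these limits satisfy
\begin{equation}\label{eq:cond}
\lambda_l>\norm{M_l^T\Psi_lM_l},\qquad
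S_l\succeq\bar C_l^T(\Psi_l^C-\tilde W_l)\bar C_l,
\end{equation}
where
\begin{equation*}
\Psi_l^C=\Psi_l+\Psi_lM_l(\lambda_lI-M_l^T\Psi_lM_l)^{-1}M_l^T\Psi_l .
\end{equation*}
Then \eqref{eq:dyn} with $u_t=K_{\hat\theta_t}x_t$ is mean-square stable, and $\mathbb{E}\{\norm{x_t}^2\}$ decays geometrically.
\end{theorem}

\section{Example Revisited}\label{sec:example}

The example of Section~\ref{sec:intro} has one cluster, so $\bar q=1$ and $\alpha=0$. Its matrices are $M=1$ and
\begin{gather*}
F=\begin{bmatrix}1+a\\1-a\end{bmatrix},\qquad G=\begin{bmatrix}1\\1\end{bmatrix},\\
\bar C=\begin{bmatrix}\tfrac12&\tfrac12\end{bmatrix},\qquad E=\begin{bmatrix}\tfrac12&-\tfrac12\end{bmatrix}.
\end{gather*}
Take $Q=R=P_k=\mu_2=1$, $S=\frac12I$, $\mu_1=\infty$ and $x=1$. Then $\lambda=\beta$, $W=\beta/(\beta-1)$ and $\tilde W=\beta/(2\beta-1)$. Also $\bar Cz=1+u$, $Ez=a$ and $\norm{z}_S^2=(1+u)^2+a^2$. Therefore
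\begin{equation*}
\min_y\Phi_\lambda=1+(1+\beta)a^2+u^2+\frac{3\beta-1}{2\beta-1}(1+u)^2,
\end{equation*}
which gives
\begin{equation*}
K_k=-\frac{3\beta-1}{5\beta-2},\qquad
P_{k+1}=1+(1+\beta)a^2+\frac{3\beta-1}{5\beta-2}.
\end{equation*}

The derivative of $P_{k+1}$ in $\beta$ is $a^2-(5\beta-2)^{-2}$. If $0<a<1/3$, the infimum in \eqref{eq:value} is attained only at $\beta=(2+1/a)/5$. For $a=1/8$ this is $\beta=2$, with $J^\star=107/64$ and $u^\star=-5/8$. The choice $\beta=3$ gives the larger cost $349/208$ and the different control $-8/13$. If $a=0$ or $a\geq1/3$, then $P_{k+1}$ is strictly monotone on $\beta>1$, and no $\beta$ gives the exact cost. Thus the infimum in \eqref{eq:value} can be neither omitted nor replaced by a minimum.

\section{Conclusion}

The Riccati recursion of \cite{source} results from three successive completions of squares. For each $\beta>1$ it solves the one-step problem with fixed multiplier, and the infimum over $\beta$ gives the exact cost of the penalized one-step problem \eqref{eq:minmax}. The same identity yields convergence from zero and, under \eqref{eq:cond}, mean-square stability.

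\appendices

\section{}\label{app:A}

\subsection{Proof of Lemma \ref{lem:square}}
Both sides expand to $p^TXp+2v^TB^TXp+v^TDv$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:ball}}
Put $H_\lambda=\lambda I-\mu M^TM\succ0$ and $w_\lambda=\mu H_\lambda^{-1}M^Tr$. We have $W_\lambda=\mu I+\mu^2MH_\lambda^{-1}M^T$, as one sees on multiplying by $W_\lambda^{-1}$ and using $W_\lambda^{-1}M=(\lambda\mu)^{-1}MH_\lambda$. Hence Lemma~\ref{lem:square} with $(X,B,Y)=(\mu I,M,-\lambda I)$ reads
\begin{equation*}
\mu\norm{r+Mw}^2-\lambda\norm{w}^2=\norm{r}_{W_\lambda}^2-\norm{w-w_\lambda}_{H_\lambda}^2 .
\end{equation*}
This proves \eqref{eq:soft}. It also shows that $\norm{r}_{W_\lambda}^2+\lambda\rho^2$ exceeds $\mu\norm{r+Mw}^2$ by
\begin{equation*}
g(\lambda,w)=\lambda(\rho^2-\norm{w}^2)+\norm{w-w_\lambda}_{H_\lambda}^2,
\end{equation*}
which is nonnegative for $\norm{w}\leq\rho$. To prove \eqref{eq:hard}, it remains to make $g$ arbitrarily small with $\lambda>\lambda_0$ and $\norm{w}\leq\rho$.

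If $\rho=0$, then $g(\lambda,0)=\mu^2r^TMH_\lambda^{-1}M^Tr\to0$ as $\lambda\to\infty$. If $\norm{w_\lambda}=\rho$ for some $\lambda$, then $g(\lambda,w_\lambda)=0$. In the remaining case $\norm{w_\lambda}<\rho$ for all $\lambda>\lambda_0$, because $w_\lambda$ is continuous and tends to $0$ as $\lambda\to\infty$. Take a unit vector $e$ with $\mu M^TMe=\lambda_0e$, and for each $\lambda$ choose $\tau$ with $\norm{w_\lambda+\tau e}=\rho$. Then $|\tau|\leq2\rho$, so $g(\lambda,w_\lambda+\tau e)=(\lambda-\lambda_0)\tau^2\to0$ as $\lambda\downarrow\lambda_0$. \hfill$\square$

\section{}\label{app:B}

\subsection{Proof of Theorem \ref{thm:main}}
Drop the indices $l,k$ and write $P_+=P_{l,k+1}$.

\textbf{(i)} By \eqref{eq:soft},
\begin{equation}\label{eq:reduced}
\Phi_\lambda(\xi)=J_0(\xi)+\lambda\norm{Ez}^2+\norm{\bar Cz-y}_W^2 .
\end{equation}
Since $\Psi+W\succ0$, Lemma~\ref{lem:square} with $(X,B,Y)=(W,-I,\Psi)$ eliminates $y$:
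\begin{equation*}
\min_y\big\{\norm{\bar Cz-y}_W^2+\norm{y}_\Psi^2\big\}=\norm{\bar Cz}_{\tilde W}^2 .
\end{equation*}
This minimum is nonnegative for every $z$, so $\Omega\succeq S\succ0$. What remains of $\Phi_\lambda$ is $\norm{x}_Q^2+\norm{u}_R^2+\norm{z}_\Omega^2$, with $z=Fx+Gu$. Lemma~\ref{lem:square} with $(X,B,Y)=(\Omega,G,R)$ gives
\begin{equation}\label{eq:lqr}
\begin{split}
&\norm{x}_Q^2+\norm{u}_R^2+\norm{Fx+Gu}_\Omega^2\\
&\qquad=\norm{x}_{P_+}^2+\norm{u-Kx}_{R+G^T\Omega G}^2,
\end{split}
\end{equation}
which proves (i).

\textbf{(ii)} By \eqref{eq:hard} with $\rho=\norm{Ez}$, we have $\Phi=\inf_{\lambda>\lambda_0}\Phi_\lambda$, where $\lambda_0=\mu_2\norm{M^TM}$. The infima over $\xi$ and $\lambda$ commute, so (i) gives \eqref{eq:value}.

The function $\Phi(\xi)-\norm{u}_R^2$ is finite and convex, being a maximum over $\Delta_l$ of convex quadratics. Thus $\Phi$ is continuous. It dominates the positive definite form $\norm{u}_R^2+\norm{z}_S^2+\mu_2\norm{\bar Cz-y}^2$, so it has a minimizer $\xi^\star=(u^\star,z^\star,y^\star)$. For feasible $\xi$ and $0<\tau<1$, the same convexity gives
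\begin{align*}
J^\star&\leq\Phi\big((1-\tau)\xi^\star+\tau\xi\big)\\
&\leq(1-\tau)J^\star+\tau\Phi(\xi)-\tau(1-\tau)\norm{u-u^\star}_R^2 .
\end{align*}
Subtract $J^\star$, divide by $\tau$ and let $\tau\to0$. This yields $\norm{u-u^\star}_R^2\leq\Phi(\xi)-J^\star$, so $u^\star$ is unique. Taking $\xi$ to minimize $\Phi_\lambda$, and using $\Phi\leq\Phi_\lambda$, gives \eqref{eq:error}.

\textbf{(iii)} Write $z=Fx+Gu+v$. Eliminating $y$ as in (i) now leaves the extra term $\mu_1\norm{v}^2$. Lemma~\ref{lem:square} with $(X,B,Y)=(\Omega,I,\mu_1I)$ gives
\begin{equation*}
\min_v\big\{\norm{z}_\Omega^2+\mu_1\norm{v}^2\big\}=\norm{Fx+Gu}_{\Omega^{\mu_1}}^2 .
\end{equation*}
Here $\Omega^{\mu_1}=\mu_1\Omega(\mu_1I+\Omega)^{-1}\succ0$, so \eqref{eq:lqr} applies with $\Omega^{\mu_1}$ in place of $\Omega$. The proof of (ii) is unchanged. Finally, $\Omega^{\mu_1}\to\Omega$ as $\mu_1\to\infty$, and \eqref{eq:riccati} is continuous in $\Omega$. \hfill$\square$

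\section{}\label{app:C}

\subsection{Proof of Proposition \ref{prop:conv}}
By Theorem~\ref{thm:main}(i) and induction on $k$, we have $x^TP_{l,k+1}x=\min_\xi\Phi_{\lambda_l}\geq\norm{x}_{Q_l}^2$. The matrices $P_{d,k}$ enter \eqref{eq:reduced} only through $\norm{y}_{\Psi_{l,k}}^2$, so increasing them cannot decrease this minimum. Since $P_{l,1}\succeq0=P_{l,0}$ for all $l$, the sequences are non-decreasing. The choice $u=0$, $y=0$ in \eqref{eq:reduced} gives
\begin{equation*}
P_{l,k+1}\preceq Q_l+F^T\big(S_l+\lambda_lE_l^TE_l+\bar C_l^TW_l\bar C_l\big)F
\end{equation*}
for all $k$. Now apply (F2). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:stab}}
At time $t$, put $l=\hat\theta_t$, $V_t=\norm{x_t}_{P_l}^2$, $z=(F+GK_l)x_t$ and $w=\Delta_lE_lz$. Then $x_{t+1}=\bar C_lz+M_lw$ is $\mathcal F_t$-measurable, and
\begin{align*}
\mathbb{E}\{V_{t+1}\mid\mathcal F_t\}
&\leq\norm{\bar C_lz+M_lw}_{\Psi_l}^2\\
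&\leq\norm{\bar C_lz}_{\Psi_l^C}^2+\lambda_l\norm{w}^2\\
&\leq\norm{z}_{\Omega_l}^2\\
&\leq V_t-\norm{x_t}_{Q_l}^2 .
\end{align*}
The first line uses $q_{ld}^\delta\leq\bar q_{ld}+\alpha_{ld}$. The second is Lemma~\ref{lem:square} with $(X,B,Y)=(\Psi_l,M_l,-\lambda_lI)$, where $D\prec0$ by the first condition in \eqref{eq:cond}. The third uses $\norm{w}\leq\norm{E_lz}$ and the second condition in \eqref{eq:cond}. The fourth is \eqref{eq:lqr} for the limiting matrices, at $u=K_lx_t$.

Choose $\varepsilon\in(0,1)$ with $Q_l\succeq\varepsilon P_l$ for all $l$. Then $\mathbb{E}\{V_t\}\leq(1-\varepsilon)^tV_0$. Since the finitely many matrices $P_l$ are positive definite, $\mathbb{E}\{\norm{x_t}^2\}$ decays geometrically. \hfill$\square$

\end{document}
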